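# On the risk of Bayesian nonparametric density estimates with an arbitrary kernel

Claude

*Autonomous unpublished manuscript*

*An arbitrary kernel is mixed by a Dirichlet process of total mass $M$, and a density is estimated by the posterior mean from $n$ independent observations. The squared Hellinger risk is at most $2M/n$ plus an approximation term, formed from sets to which the index measure gives mass at least one. No smoothness, tail, entropy or Kullback–Leibler condition is used. The estimate is $L_1$-consistent in mean for every kernel, every base measure and every density in the closed model if and only if $M\to\infty$ and $M/n\to0$. With a normalized generalized gamma process of positive index, a fixed prior suffices. Minimax choices of the index measure are given for two models.*

*Key words and phrases.* Dirichlet process, density estimation, universal consistency, minimax risk.

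## 1. Introduction and summary

Lo (1984) obtained the Bayes estimate $\hat f_n$ of a density generated by mixing a kernel $K$ with a Dirichlet process of index measure $\alpha$. His formula holds for any $K$ and $\alpha$. He noted the lack of an asymptotic theory, the only general result being Doob's consistency at almost all parameter values. He also suggested that a sequence of measures $\alpha$ might yield a minimax rule.

The published theory since then requires the true density to lie in the Kullback–Leibler support of the prior, and adds conditions on the kernel and the base measure (see Ghosal and van der Vaart, 2017, and Remark 3.1). The classical kernel estimate on the line needs none of this. It is $L_1$-consistent for every kernel and every density exactly when its bandwidth satisfies $h\to0$ and $nh\to\infty$ (Devroye, 1983). Here we obtain a theory of the same generality for Lo's estimate, with the total mass $M$ of $\alpha$ in the role of $1/h$.

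Section 2 bounds the risk at every sample size, whether or not the true density is a mixture. Section 3 shows that $M\to\infty$ and $M/n\to0$ are necessary and sufficient for consistency in mean, for all kernels and base measures, throughout the closed convex model. It also shows that a fixed normalized generalized gamma prior of positive index has this property, which no fixed Dirichlet mass has.

Section 4 treats the choice of $\alpha$. For finitely many linearly independent kernels, unit masses are asymptotically minimax under $\chi^2$ loss, constant included. For periodic Hölder densities of known smoothness, bounded away from zero, a normal mixture attains the minimax rate with no logarithmic factor.

## 2. The posterior distribution and the risk

Let $\mathscr X$ carry a $\sigma$-finite measure $dx$ whose $L_1$ space is separable, and let $\mathscr R$ be a standard Borel space. A *kernel* is a jointly measurable $K(x,u)\ge0$ with $\int K(x,u)\,dx=1$ for each $u\in\mathscr R$. Write $f_G=\int K(\cdot,u)G(du)$. Let $\alpha=MH$, where $H$ is a probability, and let $G$ be a Dirichlet process with index $\alpha$ (Ferguson, 1973). The prior guess is $g=f_H$.

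The observations $X_1,X_2,\dots$ are independent with density $p$. The only standing assumption is that $p=0$ a.e. on $\{g=0\}$, without which the posterior need not exist. Expectation under $p$ is $E_p$. Put

$$h^2(p,f)=\int(\sqrt p-\sqrt f)^2,\qquad KL(p,f)=\int p\log(p/f).$$

For densities, $h^2(p,f)\le\|p-f\|_1\le2h(p,f)$.

Let $m_n(x_1,\dots,x_n)$ be the prior mean of $\prod_i f_G(x_i)$. It is a.s. positive and finite at the sample. The posterior mean of $f_G(x)$ is

$$\hat f_n(x)=\hat f(x\mid X_1,\dots,X_n)=\frac{m_{n+1}(X_1,\dots,X_n,x)}{m_n(X_1,\dots,X_n)}.$$

We recall the results of Lo (1984, Section 2). For a finite set $S$ of indices, let

$$Z(S)=\sum_{\mathbf P}\prod_{C\in\mathbf P}(|C|-1)!\,a(C),\qquad a(C)=\int\prod_{i\in C}K(x_i,u)\,\alpha(du),\tag{2.1}$$

where $\mathbf P$ runs over the partitions of $S$, $Z(\varnothing)=1$ and $a(\varnothing)=M$. Then $Z(S)=(M)_{|S|}\,m_{|S|}(x_S)$, where $(M)_r$ is the rising factorial. Moreover,

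$$\hat f_n(x)=E^{\mathbf X}\left[\frac{Mg(x)+\sum_{i\le n}K(x,u_i)}{M+n}\right].\tag{2.2}$$

Under $E^{\mathbf X}$ a partition is chosen with probability proportional to its term in (2.1). The $u_i$ in each cell $C$ then receive a common value, with law proportional to $\prod_{i\in C}K(X_i,u)\alpha(du)$.

We write $\mathbf x^{(i)}$ for $\mathbf x=(x_1,\dots,x_{n+1})$ with $x_i$ deleted. The first risk bound rests on the following inequality.

**LEMMA 1.** *Let $(W_0,\dots,W_k)$ be Dirichlet with parameters $a_0,\dots,a_k$ of sum $M$. For nonnegative functions $f_0,\dots,f_k$, put $Y(x_1,\dots,x_r)=E\prod_{i\le r}\sum_lW_lf_l(x_i)$. If $a_j\ge1$, then*

$$\sum_{i=1}^{n+1}f_j(x_i)\,Y(\mathbf x^{(i)})\le(M+n)\,Y(\mathbf x).$$

**PROOF.** Let $\mathbf c$ run over $\{0,\dots,k\}^{n+1}$, and let $n_l$ count the $c_i$ equal to $l$. Then $Y(\mathbf x)=\sum_{\mathbf c}y(\mathbf c)$, where

$$y(\mathbf c)=\frac{\prod_l(a_l)_{n_l}}{(M)_{n+1}}\prod_if_{c_i}(x_i).$$

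The same expansion gives

$$f_j(x_i)Y(\mathbf x^{(i)})=\sum_{\mathbf c:\,c_i=j}y(\mathbf c)\,\frac{M+n}{a_j+n_j-1}.$$

In the sum over $i$, each $\mathbf c$ occurs $n_j$ times, and $n_j\le a_j+n_j-1$. □

The next lemma turns such inequalities into risk bounds. It applies to any density estimate $\hat f$ that is positive where $p$ is.

**LEMMA 2.** *Let $\hat s=\hat s(\cdot\mid X_1,\dots,X_n)\ge0$ be jointly measurable with $\int\hat s\le1$. Suppose that a.s.*

$$\sum_{i=1}^{n+1}\frac{\hat s(X_i\mid\mathbf X^{(i)})}{\hat f(X_i\mid\mathbf X^{(i)})}\le(n+1)(1+v).\tag{2.3}$$

*Then*

$$E_p\int p\,\hat s/\hat f_n\le1+v.\tag{2.4}$$

*If also $2-2\int\sqrt{p\hat s}\le\rho$ a.s., then $E_ph^2(p,\hat f_n)\le4\rho+2v$.*

**PROOF.** The terms of (2.3) have equal expectations, which gives (2.4). Put $r=\sqrt{p\hat s}$. Since $r$ lies between $p$ and $\hat s$,

$$h^2(p,r)\le h^2(p,\hat s)\le2-2\int r\le\rho.$$

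Also,

$$h^2(r,\hat f_n)\le\int\frac{(r-\hat f_n)^2}{\hat f_n}=\Big(\int\frac{p\hat s}{\hat f_n}-1\Big)+\Big(2-2\int r\Big),$$

which has mean at most $v+\rho$. Now use $h^2(p,\hat f_n)\le2h^2(p,r)+2h^2(r,\hat f_n)$. □

For a measurable $B\subset\mathscr R$, let $\mathscr L(B)=\{f_G:G(B)=1\}$. Given $B_1,\dots,B_k$, define

$$b_h(p)=\sup_{f_1\in\mathscr L(B_1),\dots,f_k\in\mathscr L(B_k)}\ \inf_w\ h^2\Big(p,\sum_jw_jf_j\Big),$$

where $w$ runs over probability vectors. Define $b_{KL}(p)$ in the same way, with $KL$ in place of $h^2$. The weights are chosen after the $f_j$. This order is what permits approximation of high order in Section 4.

**THEOREM 1.** *Let $B_1,\dots,B_k$ be disjoint with $\alpha(B_j)\ge1$. For every kernel, every $p$ and every $n$,*

$$E_p\,h^2(p,\hat f_n)\le4\,b_h(p)+2\,\frac{M-1}{n+1},\tag{2.5}$$

$$E_p\,KL(p,\hat f_n)\le b_{KL}(p)+\log\Big(1+\frac{M-1}{n+1}\Big).\tag{2.6}$$

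**PROOF.** Let $B_0$ be the complement of $\bigcup B_j$; it is omitted if $\alpha(B_0)=0$. Put $G_j=G(\cdot\mid B_j)$, $f_j=f_{G_j}$ and $\theta=(G_0,\dots,G_k)$. Under the prior, $(G(B_j))_j$ is Dirichlet with parameters $\alpha(B_j)$ and is independent of $\theta$. This is the self-similarity of the Dirichlet process (Ghosal and van der Vaart, 2017, Chapter 4). Thus Lemma 1 applies to $Y_\theta=E[\prod_if_G(x_i)\mid\theta]$ for each $j\ge1$.

Let $w(\theta)$ be any measurable probability vector, and put $s_\theta=\sum_{j\ge1}w_j(\theta)f_j$. Average Lemma 1 over $j$ with these weights and integrate over $\theta$:

$$\sum_iE\big[s_\theta(x_i)Y_\theta(\mathbf x^{(i)})\big]\le(M+n)\,m_{n+1}(\mathbf x).$$

The $i$th term is $m_n(\mathbf x^{(i)})\,\hat s(x_i\mid\mathbf x^{(i)})$, where $\hat s$ is the posterior mean of $s_\theta$. Division by $m_{n+1}(\mathbf x)$ gives (2.3) with $v=(M-1)/(n+1)$.

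Fix $\eta>0$ and enumerate the rational probability vectors. Let $w(\theta)$ be the first for which $h^2(p,s_\theta)\le b_h(p)+\eta$. By convexity the density $\hat s$ satisfies the same bound, whatever the data. Lemma 2 gives (2.5) as $\eta\to0$.

For (2.6), assume $b_{KL}(p)<\infty$ and choose $w(\theta)$ in the same way for $KL$. Rational vectors suffice, because for every $w$ and $c<1$ one of them dominates $cw$. Then

$$KL(p,\hat f_n)=KL(p,\hat s)+\int p\log(\hat s/\hat f_n)\le b_{KL}(p)+\eta+\log\int p\hat s/\hat f_n.$$

Apply Jensen's inequality and (2.4). □

Sets of mass less than one can also be used. Their masses then enter logarithmically, but under a square root. Theorem 7 shows that the root cannot be removed.

**THEOREM 2.** *Let $\alpha(B_j)>0$ for $j\le k$. Let $w$ be a probability vector such that $h(p,\sum_jw_jK(\cdot,u_j))\le\varepsilon$ whenever $u_j\in B_j$ for all $j$. Put*

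$$D=\sum_j\log\frac{M+n+1}{\alpha(B_j)},\qquad\kappa=\int p^2/g,$$

*and suppose $\kappa<\infty$. Then, for every kernel,*

$$E_p\,h^2(p,\hat f_n)\le56\,\varepsilon^2+\frac{2M}{n}+100\sqrt{\frac{\kappa D}{M}}.\tag{2.7}$$

**PROOF.** Since $h^2\le2$, we may assume $M\le n$ and $\kappa D\le M$. Counting each partition in (2.1) once for each element of $S$, and adding the term $C=\varnothing$, gives

$$\sum_{C\subset S}|C|!\,a(C)\,Z(S\setminus C)=(M+|S|)Z(S).$$

Let $I=\{1,\dots,n+1\}$. After $k$ applications,

$$\sum_{C_1,\dots,C_k}\ \prod_j|C_j|!\,a(C_j)\ Z\Big(I\setminus\bigcup_jC_j\Big)\le(M+n+1)^kZ(I),$$

where the $C_j$ are disjoint and may be empty.

Let the $u_j$ be independent with laws $H(\cdot\mid B_j)$, and put $f_{\mathbf u}=\sum_j w_jK(\cdot,u_j)$. For $\tau>0$ and $t_j=\tau Mw_j$, we have

$$|C|!\ge t_j^{|C|}e^{-t_j},\qquad a(C)\ge\alpha(B_j)\,E_{\mathbf u}\prod_{i\in C}K(x_i,u_j).$$

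Substitution yields

$$E_{\mathbf u}\sum_{T\subset I}Z(I\setminus T)\prod_{i\in T}\tau Mf_{\mathbf u}(x_i)\le e^{\tau M+D}Z(I).\tag{2.8}$$

The sum in (2.8) is the partition sum (2.1), with the weight $Mg(x_i)$ of each singleton multiplied by $1+\tau f_{\mathbf u}(x_i)/g(x_i)$. Under the law on partitions defined by (2.1), $\{i\}$ is a singleton with probability

$$\pi_i=\frac{Mg(x_i)Z(I\setminus\{i\})}{Z(I)}=\frac{Mg(x_i)}{(M+n)\hat f(x_i\mid\mathbf x^{(i)})}.$$

Jensen's inequality, over both the partition and $\mathbf u$, now gives

$$\sum_i\pi_i\,E_{\mathbf u}\log\big(1+\tau f_{\mathbf u}(x_i)/g(x_i)\big)\le\tau M+D.$$

Put $s_{\mathbf u}=(g/\tau)\log(1+\tau f_{\mathbf u}/g)$, with $s_{\mathbf u}=0$ where $g=0$, so that $s_{\mathbf u}\le f_{\mathbf u}$. We have proved (2.3) with

$$\hat s=E_{\mathbf u}s_{\mathbf u},\qquad1+v=\frac{M+n}{n+1}\Big(1+\frac D{\tau M}\Big).$$

It remains to bound $\rho$. Splitting at $f_{\mathbf u}=4p$ gives

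$$\Delta:=\int(f_{\mathbf u}-s_{\mathbf u})\le\int\min\Big(f_{\mathbf u},\frac{\tau f_{\mathbf u}^2}{2g}\Big)\le4\varepsilon^2+8\tau\kappa.$$

Since $h^2(f_{\mathbf u},s_{\mathbf u})\le\Delta$,

$$2-2\int\sqrt{ps_{\mathbf u}}=h^2(p,s_{\mathbf u})+\Delta\le2\varepsilon^2+3\Delta.$$

By concavity we may take $\rho=14\varepsilon^2+24\tau\kappa$. Choose $\tau=(D/\kappa M)^{1/2}$. Then $v\le M/n+2(\kappa D/M)^{1/2}$, and Lemma 2 gives (2.7). □

**REMARK 2.1.** For the histogram kernel with unit masses, $\hat f_n$ is Laplace's rule and (2.6) is a known leave-one-out bound (Catoni, 1997; see Mourtada, 2025). Høgsgaard, Rebeschini and Wegel (2026) use a deterministic leave-one-out inequality for exponential weights on a finite class. Inequality (2.3) is a Bayesian counterpart of the gradient condition for the maximum likelihood mixture (Lindsay, 1983). For that estimate, the use of convexity to avoid moment conditions is due to Pfanzagl (1988).

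Bounds from prior mass alone are known when the Bayes estimate is averaged over sample sizes (Barron, 1987; Yang and Barron, 1999). Tempering the likelihood serves a similar purpose (Walker and Hjort, 2001). Theorems 1 and 2 concern the unmodified estimate.

## 3. Consistency

Let $\mathscr S$ be the set of densities $f$ such that $H\{u:\|K(\cdot,u)-f\|_1<\delta\}>0$ for all $\delta>0$. The *closed model* $\mathscr L$ is the closed convex hull of $\mathscr S$ in $L_1$. Its members vanish a.e. on $\{g=0\}$. By separability, $K(\cdot,u)\in\mathscr S$ for $H$-almost all $u$. Hence $\hat f_n\in\mathscr L$, and consistency is impossible outside $\mathscr L$.

Consider for instance Lo's location-scale kernel $\tau K_0(\tau(x-u))$, with any density $K_0$ and any $H$ of full support. Translation and dilation are continuous in $L_1$, and $p*\tau K_0(\tau\,\cdot)\to p$ as $\tau\to\infty$. So $\mathscr L$ consists of all densities. The same holds for multivariate normal kernels with a normal–inverse-Wishart base measure.

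Our counterexamples use the $r$-wise independence of random polynomials (Joffe, 1974). For a prime $q$, divide $[0,1)$ into $q^2$ equal intervals labelled by the pairs $(s,t)\in\mathbb F_q^2$. For a polynomial $\pi$ over $\mathbb F_q$ of degree less than $r$, let $K_\pi$ equal $q$ on the intervals labelled $(s,\pi(s))$ and zero elsewhere. This is a density whose support has length $1/q$.

**LEMMA 3.** *Let $x_1,\dots,x_e$ have distinct first labels. If $e\le r$, the average over $\pi$ of $\prod_iK_\pi(x_i)$ is $1$. If $e>r$, it is $0$ unless all the labels lie on the graph of one $\pi$.*

**PROOF.** For $e\le r$, exactly $q^{r-e}$ of the $q^r$ polynomials interpolate the labels. The second assertion is immediate. □

**THEOREM 3.** *Let $\hat f_n$ be computed with $\alpha=M_nH$.*

(i) *If $M_n\to\infty$ and $M_n/n\to0$, then $E_p\|\hat f_n-p\|_1\to0$ for every $K$, every $H$ and every $p\in\mathscr L$.*

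(ii) *If either condition fails, the conclusion fails for some $K$, $H$ and $p\in\mathscr L$, with $\mathscr X=[0,2]$ and $\mathscr R$ countable. The density $p$ can be taken in the Kullback–Leibler support of the prior.*

**PROOF.** (i) Fix $\varepsilon>0$. Choose distinct $\phi_1,\dots,\phi_k\in\mathscr S$ and weights $w$ with $h(p,\sum w_j\phi_j)\le\varepsilon$. Let $B_j=\{u:\|K(\cdot,u)-\phi_j\|_1<\delta\}$, with $\delta\le\varepsilon^2$ so small that these sets are disjoint. Then $H(B_j)>0$ and

$$h\Big(p,\sum_jw_jf_j\Big)\le2\varepsilon\quad\text{whenever all }f_j\in\mathscr L(B_j).\tag{3.1}$$

For large $n$ we have $M_nH(B_j)\ge1$, so (2.5) gives $\limsup E_ph^2(p,\hat f_n)\le16\varepsilon^2$.

(ii) Let $p=1_{[0,1)}$. If $M_n/n\not\to0$, take the two kernels $1_{[0,1)}$ and $1_{[1,2]}$ with equal mass. By (2.2), $\hat f_n\ge M_ng/(M_n+n)$, so the estimate is inconsistent.

Suppose instead that $M_n\le M^*$ for infinitely many $n$. From these we select $n_1\ge2$ and $n_{l+1}\ge2n_l$, growing as fast as required below. Put $c_l=n_l^{-2}$ and $\theta_l=1-1/n_l$. For $l\ge1$, block $l$ consists of the kernels

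$$\theta_lK_\pi+(1-\theta_l)1_{[1,2]},$$

with $r=n_l$ and a prime $q_l\ge n_l^3$. Block $0$ is the uniform density on $[0,2]$; put $\theta_0=1/2$ and $c_0=1-\sum_{l\ge1}c_l$. Let $H$ spread mass $c_l$ evenly over block $l$.

The average of block $l$ is $\theta_lp+(1-\theta_l)1_{[1,2]}$, so $p\in\mathscr L$. Each block is finite, so with positive prior probability $G$ is close to the uniform law on it. Hence $p$ is in the Kullback–Leibler support.

Take $n=n_l$, $M=M_n$ and $Z=Z(\{1,\dots,n\})$. A kernel in block $i$ has mean $\theta_i$ under $p$. The exponential formula applied to (2.1) gives

$$E_pZ=n!\,z_n,\qquad\sum_jz_js^j=\prod_{i\ge0}(1-\theta_is)^{-Mc_i}.$$

Let $z'_j$ and $z''_j$ be the coefficients of the products over $i<l$ and over $i\ge l$. We need three estimates.

First, $z'_n/M$ increases with $M$ and with $c_0$. At $M=M^*$ and $c_0=1$ it decays geometrically in $n$, once $n_1,\dots,n_{l-1}$ are fixed. We choose $n_l$ so large that $z'_n\le M/n^3$.

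Second, $\sum_ic_i/(1-\theta_i)\le3$. Evaluating the first product and its derivative at $s=1$ gives

$$\sum_j(1+j)z'_j\le C_0:=(1+3M^*)e^{3M^*}.$$

Third, $\beta:=M\sum_{i\ge l}c_i\le2M/n^2$. So for large $l$ and $1\le j\le n$,

$$z''_j\le\frac{(\beta)_j}{j!}\le\frac\beta je^{\beta n}\le\frac{2\beta}{j}\le\frac{2\beta(1+n-j)}{n}.$$

Together these give $z_n\le(1+4C_0)M/n^3$. That is, $E_pZ\le C_1(n-1)!\,Mc_l$ with $C_1=1+4C_0$.

With probability at least $1-1/n$, the observations have distinct first labels in block $l$, and exactly one $\pi$ interpolates them. By Lemma 3, the one-cell partition with this kernel contributes $(n-1)!\,Mc_l\theta_l^n\ge(n-1)!\,Mc_l/4$ to $Z$. By Markov's inequality and (2.2), with probability at least $1/2-1/n$,

$$\hat f_n\ge\frac1{8C_1}\cdot\frac{n}{n+M^*}\,\theta_lK_\pi.$$

The estimate then gives mass bounded away from zero to a set of length $1/q_l\to0$. Hence $\liminf_lE_p\|\hat f_{n_l}-p\|_1>0$. □

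A prior that does not depend on $n$ can also be consistent throughout $\mathscr L$ for every kernel. For $0<\gamma<1$ and $M>0$, let $G$ be the normalization of the completely random measure with intensity

$$\frac{M}{\Gamma(1-\gamma)}\,t^{-1-\gamma}e^{-t}\,dt\,H(du).$$

This is the normalized generalized gamma process. The case $\gamma=1/2$ is the normalized inverse Gaussian process, and $\gamma=0$ would give the Dirichlet process.

We use its prediction rule (Lijoi, Mena and Prünster, 2007). Let $H$ be nonatomic, and let a sample $u_1,\dots,u_n$ from $G$ have $k$ distinct values $u_j^*$ with multiplicities $e_j$. Then $u_{n+1}$ has conditional law

$$Q=\frac{V_{n+1,k+1}}{V_{n,k}}H+\frac{V_{n+1,k}}{V_{n,k}}\sum_j(e_j-\gamma)\delta_{u^*_j},\tag{3.2}$$

where

$$V_{n,k}=\frac{M^k}{\Gamma(n)}\int_0^\infty y^{n-1}(1+y)^{k\gamma-n}e^{-M\{(1+y)^\gamma-1\}/\gamma}\,dy.$$

**THEOREM 4.** *Fix $M>0$ and $0<\gamma<1$, and let $\hat f_n$ be the posterior mean of $f_G$ under this prior. Then $E_p\|\hat f_n-p\|_1\to0$ for every $K$, every $H$ and every $p\in\mathscr L$.*

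**PROOF.** By adjoining a uniform coordinate to $u$, we may assume $H$ nonatomic. Let $Y_{n,k}$ have density proportional to the integrand of $V_{n,k}$. Then

$$\frac{V_{n+1,k}}{V_{n,k}}=\frac1nE\frac{Y_{n,k}}{1+Y_{n,k}},\qquad\frac{V_{n+1,k+1}}{V_{n+1,k}}=M\,E(1+Y_{n+1,k})^\gamma.$$

The variables $Y_{n,k}$ increase stochastically with $k$. Also $Y_{n,1}\to\infty$ in probability, because its density is proportional to $\{y/(1+y)\}^{n-1}$ times a fixed positive integrable function. Therefore

$$c_n:=\min_{1\le k\le n}\frac{(n+1)V_{n+1,k}}{V_{n,k}}\to1,\qquad\lambda_n:=\min_{1\le k\le n}\frac{V_{n+1,k+1}}{V_{n+1,k}}\to\infty.$$

Fix $0<\theta<1$ and $B$ with $H(B)>0$. Define $\psi(1)=1$ and $\psi(e+1)=\theta e\psi(e)/(e-\gamma)$. Then $C=\sup_ee\psi(e)$ is finite. For a sample $u_1,\dots,u_N$, give $u_i$ the score $\psi(e)1_B(u_i)$, where $e$ is its multiplicity, and let $W_N$ be the total score. A value of multiplicity $e$ contributes at most $e\psi(e)$, so $W_{n+1}\le W_n+C$.

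For $N=n+1$, let $\omega_i$ be the score of $u_i$ divided by $W_{n+1}$, with $0/0=0$. By (3.2), as soon as $\lambda_nH(B)\ge C$,

$$\int\omega_{n+1}\,Q(du_{n+1})\ge\frac{c_n}{n+1}\cdot\frac{\lambda_nH(B)+\theta W_n}{W_n+C}\ge\frac{\theta c_n}{n+1}.\tag{3.3}$$

Let $\nu(\cdot\mid x_1,\dots,x_n)$ be the posterior mean of the measure $\omega_{n+1}Q(du_{n+1})$. It is carried by $B$, and its mass obeys (3.3). Multiply $\sum_i\omega_i\le1$ by $\prod_lK(x_l,u_l)$ and integrate against the prior. By exchangeability,

$$\sum_im_n(\mathbf x^{(i)})\int K(x_i,u)\,\nu(du\mid\mathbf x^{(i)})\le m_{n+1}(\mathbf x).$$

Normalizing $\nu$, we obtain $\hat s_B\in\mathscr L(B)$ satisfying (2.3) with $1+v=1/(\theta c_n)$.

Take $B_j$ and $w$ as in (3.1), and apply Lemma 2 to $\hat s=\sum w_j\hat s_{B_j}$. This gives

$$\limsup E_ph^2(p,\hat f_n)\le16\varepsilon^2+2(1/\theta-1).$$

Let $\varepsilon\to0$ and $\theta\to1$. □

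**REMARK 3.1.** Consistency of normal mixtures was studied by Ghosal, Ghosh and Ramamoorthi (1999), Tokdar (2006) and Canale and De Blasi (2017). Wu and Ghosal (2008) verified the Kullback–Leibler property for many kernels. The preprint arXiv:2612.37389 treats univariate normal location mixtures under Kullback–Leibler support and a logarithmic moment. These works concern concentration of the whole posterior, for restricted kernels and densities. Theorems 3(i) and 4 concern its mean and have no such restrictions.

The idea in Theorem 3(ii) of letting rough densities interpolate the sample goes back to Barron (1999) and Barron, Schervish and Wasserman (1999). Their priors are not Dirichlet mixtures.

## 4. The choice of $K$ and $\alpha$, with examples

We return to the Dirichlet process. Theorem 1 suggests giving one unit of mass to each degree of freedom needed for approximation. For a finite kernel this is optimal down to the constant, under the weighted squared error $\chi^2(p,f)=\int(p-f)^2/f$.

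**THEOREM 5.** *Let $\mathscr R=\{1,\dots,M\}$ with $M\ge2$. Let the $K(\cdot,j)$ be linearly independent in $L_1$, and let $\alpha$ be counting measure. Then for all $n$,*

$$\sup_{p\in\mathscr L}E_p\,\chi^2(p,\hat f_n)\le\frac{M-1}{n+1}.$$

*Every sequence of density-valued estimates $\tilde f_n$ satisfies*

$$\liminf_n\ n\sup_{p\in\mathscr L}E_p\chi^2(p,\tilde f_n)\ge M-1.$$

**PROOF.** In the proof of Theorem 1, take $B_j=\{j\}$ and $s_\theta=p$. The upper bound is then (2.4).

For the lower bound, the bounded functions $K(\cdot,j)/g-1$ span a subspace of $L_2(g)$ of dimension $M-1$. Let the vector $\psi$ list an orthonormal basis, with $|\psi|\le c$. For small $r$ and $|\theta|\le r$, the density $p_\theta=g(1+\theta\cdot\psi)$ lies in $\mathscr L$, and $\int\psi p_\theta=\theta$.

Put $\tilde\theta=\int\psi\tilde f_n$ and $\chi^2=\chi^2(p_\theta,\tilde f_n)$. The Cauchy–Schwarz inequality gives $\|\tilde f_n-p_\theta\|_1\le\chi$ and

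$$|\tilde\theta-\theta|^2\le\chi^2\sup_{|e|=1}\int(e\cdot\psi)^2\tilde f_n\le\chi^2(1+cr+c^2\chi).$$

Let $\bar\theta$ be the projection of $\tilde\theta$ on the ball of radius $r$. Treating $\chi\le2r$ and $\chi>2r$ separately, we get

$$|\bar\theta-\theta|^2\le\chi^2(1+cr+2c^2r).$$

The family $p_\theta$ is differentiable in quadratic mean at $0$, with identity information. The local asymptotic minimax theorem (Hájek, 1972) gives $\liminf n\sup_{|\theta|\le r}E|\bar\theta-\theta|^2\ge M-1$. Let $r\to0$. □

The second example has a continuous base measure. Let $\mathscr X=\mathscr R$ be the torus $[0,1)^d$, and let $K(x,u)=\varphi_\sigma(x-u)$ be the wrapped normal density with covariance $\sigma^2I$. For $\beta>0$ and $L>1$, let $\mathscr H$ be the class of periodic densities with $\beta$-Hölder norm at most $L$ and $1/L\le p\le L$. Its minimax Kullback–Leibler risk is of order $n^{-2\beta/(2\beta+d)}$ (see Yang and Barron, 1999).

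**THEOREM 6.** *Let $J=\lceil n^{1/(2\beta+d)}\rceil$, $\alpha(du)=J^ddu$ and $\sigma=A\sqrt{\log J}/J$. For a suitable constant $A=A(\beta,d,L)$,*

$$\sup_{p\in\mathscr H}E_p\,KL(p,\hat f_n)=O\big(n^{-2\beta/(2\beta+d)}\big).$$

**PROOF.** Let the $B_j$ be the $J^d$ cubes of side $1/J$, and let $G_j$ be any probability on $B_j$. We shall find weights $w$ such that, for large $J$,

$$\Big\|\varphi_\sigma*\sum_jw_jG_j-p\Big\|_\infty\le CJ^{-\beta},\tag{4.1}$$

uniformly in $p$ and the $G_j$. Since $KL\le\chi^2$, this gives $b_{KL}(p)=O(J^{-2\beta})$, and (2.6) completes the proof. Constants will be chosen in the order $\eta$, $A$, $c$.

Let $\Phi$ be smooth and even, equal to $1$ on $|\xi|\le1$ and to $0$ on $|\xi|\ge2$. Let $P_R$ multiply the $k$th Fourier coefficient by $\Phi(k/R)$. It is convolution with $V_R(x)=R^dV(Rx)$, where $V$ is a Schwartz function with integral one and vanishing moments. By Taylor's formula, $\|p-P_Rp\|_\infty\le CR^{-\beta}$.

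*Matching coefficients.* Let $\psi$ be any density with $1/(2L)\le\psi\le2L$. We claim that for small $\eta=\eta(d,L)\le1$, some mixture $\sum w_jG_j$ has the same Fourier coefficients as $\psi$ for $|k|\le\eta J$.

If not, separation of convex sets gives a real trigonometric polynomial $T$ with these frequencies such that $\int T\psi=0$ and $\int T\,dG_j<0$ for all $j$. Every cube then contains a point where $T<0$. As $T=T*V_{\eta J}$,

$$T^+(x)\le\frac{\sqrt d}J\int_{\mathbb R^d}|T(x-z)|\sup_{|y|\le\sqrt d/J}|\nabla V_{\eta J}(z+y)|\,dz.$$

Integration gives $\int T^+\le C_d\eta\|T\|_1$. But $\int T\psi=0$ implies $\|T\|_1\le(1+4L^2)\int T^+$. For small $\eta$ this forces $T=0$, a contradiction.

For the matching weights,

$$\Big\|\varphi_\sigma*\Big(\sum_jw_jG_j-\psi\Big)\Big\|_\infty\le2\sum_{|k|>\eta J}e^{-2\pi^2\sigma^2|k|^2}\le CJ^{d-\pi^2A^2\eta^2}.\tag{4.2}$$

Fix $A$ with $\pi^2A^2\eta^2\ge\beta+d$.

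*Choice of $\psi$.* Let $U=\exp(-\sigma^2\nabla^2/2)$, acting on trigonometric polynomials, and put $\psi=UP_{cJ}p$. Then $\int\psi=1$, and $\varphi_\sigma*\psi=P_{cJ}p$ is within $CJ^{-\beta}$ of $p$. If $T$ has frequencies $|k|\le2R$, Bernstein's inequality and the exponential series give

$$\|UT-T\|_\infty\le\big(e^{8\pi^2d\sigma^2R^2}-1\big)\|T\|_\infty.$$

For $T=P_{\sqrt J}\,p$ and $R=\sqrt J$, the right side tends to zero. For $T=(P_{cJ}-P_{\sqrt J})p$ and $R=cJ$, it is at most $CJ^{8\pi^2dA^2c^2-\beta/2}$, which tends to zero for small $c$. Thus $\|\psi-p\|_\infty\to0$ uniformly on $\mathscr H$. So $1/(2L)\le\psi\le2L$ for large $J$, and (4.2) gives (4.1). □

The last example shows that, when unit masses are unavailable, the two last terms of (2.7) have the right order.

**THEOREM 7.** *There are absolute constants $c,C>0$ with the following property. Let $2\le M\le n/4$ and $D_0\ge C\log n$. Then there are a finite kernel, a measure $\alpha$ of mass $M$ and a density $p$ that satisfy the hypotheses of Theorem 2 with $k=1$, $\varepsilon=0$, $\kappa\le4$ and $D\le D_0$, and for which*

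$$E_p\,h^2(p,\hat f_n)\ge c\,\Big\{\frac Mn+\min\Big(1,\sqrt{\frac{D_0}M}\Big)\Big\}.$$

**PROOF.** Let $p=1_{[0,1)}$. Give mass $\zeta^2$ to the kernel $p$, and spread mass $\zeta$ evenly over the $K_\pi$ of degree less than $r$. Give the remaining mass $M'=M-\zeta-\zeta^2$ to the uniform density on $[0,2]$. The parameters are

$$\delta=\min\Big(1,\sqrt{\frac{D_0}{8M}}\Big),\qquad\zeta=\frac{\delta e^{-2\delta^2M-18}}{272\,n^4},\qquad\ell=\lceil(1+\delta)M'\rceil,\qquad r=n-\ell.$$

Then $r\ge1$, $M'\ge M/2\ge1$ and $\kappa\le4$. For large $C$ we have $\delta\ge1/n$. Hence, with $B_1$ the atom at $p$,

$$D=\log\frac{M+n+1}{\zeta^2}\le4\delta^2M+C'\log n\le D_0,$$

where $C'$ is absolute and we take $C\ge2C'$.

Let $\nu_j=2^{-M'-j}(M')_j/j!$ be the negative binomial law with mean $M'$. Its successive ratios are $(M'+j)/(2j+2)$, so

$$\nu_{j+1}\le(1-\delta/4)\nu_j\qquad(j\ge\ell).\tag{4.3}$$

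The mode $\lfloor M'\rfloor-1$ has mass at least $1/(6M')$, by Markov's inequality. There are at most $\delta M'+3$ steps from the mode to $\ell$, and each divides $\nu_j$ by at most $1+(\delta M'+2)/M'$. Hence

$$\nu_\ell\ge\frac{e^{-2\delta^2M-18}}{2n},\qquad\text{so that}\qquad\zeta\le\frac{\delta\nu_\ell}{136\,n^3}.\tag{4.4}$$

Let $F$ be the event that $X_1,\dots,X_{n+1}$ have distinct first labels and no $r+1$ of them lie on one graph. Then $P(F)\to1$ as $q\to\infty$. On $F$, Lemma 3 and (2.1) give $Z(S)=2^{M'}|S|!\,z_{|S|}$, where

$$\sum_jz_js^j=\Big(\sum_j\nu_js^j\Big)\exp\Big\{\sum_{e\ge1}\big(\zeta^2+\zeta1_{\{e\le r\}}\big)\frac{s^e}e\Big\}.$$

The coefficients in the exponent with $e\le n+1$ sum to at most $4\zeta n\le1$. Expanding the exponential, we get for $j=n,n+1$

$$0\le z_j-y_j\le17\zeta^2n^2,\qquad y_j=\nu_j+\zeta\sum_{e\le r}\nu_{j-e}/e.$$

By (4.3), $y_{n+1}\le(1-\delta/4)y_n$. Since $y_n\ge\zeta\nu_\ell/n$, (4.4) gives $17\zeta^2n^2\le\delta y_n/8$. So on $F$,

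$$\hat f_n(X_{n+1})=\frac{(n+1)z_{n+1}}{(n+M)z_n}\le\frac{n+1}{n+M}\Big(1-\frac\delta8\Big)=:1-\xi.$$

As $E_p\hat f_n(X_{n+1})\le1$, the Cauchy–Schwarz inequality yields

$$E_ph^2(p,\hat f_n)=2-2E_p\hat f_n(X_{n+1})^{1/2}\ge\xi-2P(F^c)^{1/2}.$$

This exceeds $\xi/2$ for large $q$. Finally, $\xi\ge\max\{\delta/8,\,2M/(5n)\}$. □

**REMARK 4.1.** For the histogram, Theorem 5 is due to Kamath, Orlitsky, Pichapati and Suresh (2015). For arbitrary finite kernels and $p\in\mathscr L$, Compton et al. (2026) obtained the order $M/n$ in Kullback–Leibler loss, with a different estimate based on coverings.

The normal mixture rates of Kruijer, Rousseau and van der Vaart (2010) and Shen, Tokdar and Ghosal (2013) hold on Euclidean space and adapt to $\beta$, but carry logarithmic factors. The device of correcting $p$ before convolution is taken from that work. The separation argument in Theorem 6 is a familiar route to positive quadrature rules (Mhaskar, Narcowich and Ward, 2001).

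## 5. Concluding remarks

All the results concern the Bayes estimate and its expected loss. We have not proved almost sure convergence, or concentration of the posterior distribution itself. The minimax problem raised by Lo is answered with the exact constant in the setting of Theorem 5, and in rate in that of Theorem 6. It is not answered for a general kernel.

Two questions remain. (I) Theorem 6 uses $\beta$ in the choice of $\alpha$ and $\sigma$. We do not know whether a single prior on normal mixtures attains all these rates without a logarithm. (II) Theorems 3 and 4 separate the Dirichlet process from the generalized gamma processes of positive index. It would be of interest to characterize the priors on $G$ whose Bayes estimate is consistent throughout $\mathscr L$ for every kernel.
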